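# Approximately Characterizing the Strong Structural Controllability Attainable through Edge Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how large the dimension of strong structural controllability (SSC) of a connected undirected Laplacian network can be made by adding edges, when all edge weights are positive and unknown. Consider a network with $n$ nodes and $m$ leaders. Cover it by a chain of cliques that starts at the leaders and in which consecutive cliques share at most $m$ nodes. Let $\beta$ be the least possible number of followers lying in only one clique. We prove that every augmentation has dimension of SSC at most $n-\beta/(2m)$. Conversely, some augmentation has dimension at least $n-\beta$ once at most $m-1$ leaders are added. The factor $2m$ cannot be lowered below $m+1$. These results characterize the network families that can be augmented to dimension $n-o(n)$ with a bounded number of leaders. We also consider added edges whose weights can be set exactly. For almost all such weights, adding every missing edge to a network with edge set $\mathcal E$ guarantees dimension at least $n-|\mathcal E|/m$. On large square grids with leaders in distinct rows, this loss is optimal up to a constant factor.

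## I. Introduction

A network of dynamical agents is usually steered through a few agents, called leaders, and its coupling strengths are often unknown. The dimension of strong structural controllability (SSC) is the dimension of the controllable subspace under the worst choice of these strengths. It depends only on the topology and the leaders. The topology also determines robustness, which is commonly improved by adding edges, and the two goals can conflict [1], [2].

Abbas, Shabbir, Jaleel and Koutsoukos [1] posed the problem of adding as many edges as possible while keeping the dimension of SSC above a given level. Since this dimension is difficult to compute, they preserved a lower bound based on distances. They showed that the densest graphs preserving one distance are clique chains. Their approach leaves a basic question open. Is a chain structure required by controllability, or only by the chosen bound? A lower bound cannot exclude a very different augmentation that is well connected and almost completely controllable. Added edges can also raise the dimension, so a poorly controllable network might be repairable.

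In this paper, we show that almost complete SSC with few leaders does force a chain structure, and that this structure governs what augmentation can achieve. All networks are connected and undirected, with $n$ nodes and $m$ leaders. Our main contributions are:

- We prove that if the dimension of SSC is $n-d$, then all but at most $2md$ nodes lie in a chain of separators, each of size at most $m$. The factor $2m$ cannot be lowered below $m+1$.
- We prove a converse. If such a chain misses $\beta$ nodes, then the network can be filled to a chain of cliques and augmented to dimension at least $n-\beta$, using at most $2m-1$ leaders in total.
- We show that every $(m+1)$-connected network loses at least $n/(2m)-1$ dimensions, whereas an $m$-connected network may lose none. Similar losses hold for all augmentations of grids and bounded-degree expanders.
- When the weights of added edges can be set exactly, we show that adding all missing edges with almost any weights loses at most $|\mathcal E|/m$ dimensions, where $\mathcal E$ is the original edge set. We also bound the loss from below for every choice of added weights, provided the leaders are well linked to the rest of the network.

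Lower bounds on the dimension of SSC have been obtained from distances [3], from zero forcing [4], [5], and from their combination [6]. Edge additions that preserve such bounds, or complete SSC, are studied in [1], [7], [8]. The general upper bounds known to us use equitable or almost equitable partitions [9], [10], which a given topology need not admit nontrivially. The recent survey [11] lists the characterization of the dimension, and the effect of added edges, among the open challenges.

The closest earlier result is due to Barioli et al. [12], who identified the minor-monotone floor of the zero forcing number with proper pathwidth. That result corresponds to complete controllability with weights of arbitrary sign, and our augmentation in Section III adapts their forcing rule with hops. Allred et al. [13] minimize a related path parameter over supergraphs. Our main new step is to construct positive weights with many uncontrollable modes at once whenever no good chain exists.

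Section II states the problem and the main theorem. Section III constructs the augmentation, and Section IV proves the upper bound on the dimension of SSC. Section V treats designed weights, Section VI applies the results to network families, and Section VII concludes.

## II. Preliminaries and Problem Description

### A. Notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph with $n$ nodes. Let $S\subset\mathcal V$ be a set of $m$ leaders, where $1\le m<n$. For weights $w:\mathcal E\to(0,\infty)$, the agents follow

$$\dot x=-L_wx+\mathcal Bu.$$

Here $L_w$ is the weighted Laplacian, and the columns of $\mathcal B$ are the unit vectors $e_s$, $s\in S$. An *augmentation* of $\mathcal G$ is a graph $\mathcal H=(\mathcal V,\mathcal E')$ with $\mathcal E\subseteq\mathcal E'$.

We write $M[P,T]$ for the submatrix of $M$ with rows $P$ and columns $T$, and $M[P]$ for $M[P,P]$. Disjoint paths are node-disjoint. A *separator* between two node sets is a node set that meets every path between them. By Menger's theorem, its minimum size equals the maximum number of disjoint paths between the two sets.

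### B. Strong Structural Controllability (SSC)

The controllable subspace is the range of $\Gamma(L_w,\mathcal B)=[\mathcal B\;\;L_w\mathcal B\;\cdots\;L_w^{n-1}\mathcal B]$. The *dimension of SSC* and the *deficiency* are

$$\gamma(\mathcal G,S)=\min_{w>0}\operatorname{rank}\Gamma(L_w,\mathcal B),\qquad \operatorname{def}(\mathcal G,S)=n-\gamma(\mathcal G,S).$$

A *hidden mode* is an eigenvector of $L_w$ that vanishes on $S$. Since $L_w$ is symmetric, the hidden modes span the orthogonal complement of the controllable subspace.

In examples, we use the distance bound of [3]. It states that $\gamma(\mathcal G,S)\ge\delta$ if there are nodes $u_1,\dots,u_\delta$ such that, for every $i$, some leader is strictly closer to $u_i$ than to each $u_j$ with $j>i$.

### C. Problem Description

Adding edges can change the deficiency greatly in either direction. A complete graph has $\gamma\le m+1$, as unit weights show. A star led by its center and one leaf has $\gamma\le3$. However, if its leaves are joined by a path starting at the leader leaf, then the leaders form a zero forcing set and $\gamma=n$ [4].

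**Problem.** Given $\mathcal G$ and $S$, determine how small $\operatorname{def}(\mathcal H,S)$ can be over all augmentations $\mathcal H$, and describe the augmentations of small deficiency.

The augmentations with deficiency at most $n-\delta$ are exactly the feasible solutions of the problem in [1] with target dimension $\delta$.

### D. Bounds on SSC Based on Chains

**Definition (Chain).** A *chain* of $(\mathcal G,S)$ is a sequence of node sets $B_1,\dots,B_q$, called *bags*, such that:

1. the bags containing any given node form a nonempty consecutive subsequence;
2. every edge has both ends in some bag;
3. $S\subseteq B_1$, and $|B_i\cap B_{i+1}|\le m$ for $1\le i<q$.

Its *joints* are $X_0=S$, $X_i=B_i\cap B_{i+1}$ for $1\le i<q$, and $X_q=\emptyset$. Their union is the *spine*, and all other nodes are *loose*. We let $\beta(\mathcal G,S)$ be the minimum number of loose nodes in a chain.

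A chain is thus a path decomposition [14] with small intersections, but its bags may be arbitrarily large. Each loose node lies in exactly one bag. The spine nodes of $B_i$ are those of $X_{i-1}\cup X_i$, so a bag has at most $2m$ of them.

*Filling* a chain means making each bag a clique. If the layers of a clique chain in the sense of [1] are $N_0,\dots,N_k$, then it is obtained by making each set $N_{i-1}\cup N_i$ a clique. Our definition also lets a node stay in many consecutive bags.

**Theorem 2.1 (Main result).** Let $\mathcal G$ be connected, let $|S|=m$, and let $\beta=\beta(\mathcal G,S)$.

(a) Every augmentation $\mathcal H$ of $\mathcal G$, including $\mathcal G$ itself, satisfies

$$\operatorname{def}(\mathcal H,S)\ \ge\ \frac{\beta}{2m}.$$

(b) There are an augmentation $\mathcal H$ and a leader set $S'\supseteq S$ with $|S'|\le 2m-1$ such that

$$\operatorname{def}(\mathcal H,S')\ \le\ \beta.$$

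This augmentation contains all edges of a filled optimal chain.

Part (b) is proved in Section III, and part (a) in Section IV.

## III. Edge Augmentation Along a Chain

We fill a chain and then add links that carry the inputs along its spine.

### A. Construction

Order the spine as $v_1,\dots,v_s$ according to the first bag containing each node, with the leaders first. Put $k=\min\{2m-1,s\}$ and $S'=\{v_1,\dots,v_k\}$.

A bag is *complete at time $j$* if all its spine nodes have index at most $j$. A spine node is *finished at time $j$* if every bag containing it is complete at that time.

**Lemma 3.1.** For $k<j\le s$, at most $2m-2$ of the nodes $v_1,\dots,v_{j-1}$ are unfinished at time $j$.

*Proof:* For $j=s$, all nodes are finished. Otherwise, let $B_t$ be the first bag of $v_{j+1}$. An unfinished node $v_i$ with $i<j$ shares a bag with a spine node of index greater than $j$. That bag has index at least $t$, while the first bag of $v_i$ has index at most $t$. Hence $v_i\in B_t$.

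If $v_j\in B_t$, the claim follows because $B_t$ has at most $2m$ spine nodes, two of which are $v_j$ and $v_{j+1}$.

If $v_j\notin B_t$, then all bags of $v_j$ precede $B_t$. Since $v_j\notin S$, it belongs to a joint $X_a$ with $1\le a<t-1$. Every unfinished $v_i$ with $i<j$ appears no later than $B_a$ and belongs to $B_t$, so it also belongs to $X_a$. There are at most $m-1\le 2m-2$ such nodes. ∎

Thus, for $k<j\le s$, at least $j-k$ of the earlier spine nodes are finished at time $j$. We can therefore choose distinct nodes $p_{k+1},\dots,p_s$ in turn, such that $p_j\in\{v_1,\dots,v_{j-1}\}$ is finished at time $j$. Let $\mathcal H$ be the filled chain together with the edges $p_jv_j$.

### B. Analysis

**Proposition 3.2.** The augmented network satisfies $\gamma(\mathcal H,S')\ge s$.

*Proof:* Fix weights on $\mathcal H$, with Laplacian $L$ and controllable subspace $\mathcal C$. For $k\le j\le s$, define

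$$\mathcal C_j=\mathcal C+\operatorname{span}\{e_u: u\text{ is loose and its bag is complete at time }j\}.$$

First observe that if $\mathcal C_j$ contains $e_{v_1},\dots,e_{v_j}$, then it is $L$-invariant. Indeed, $\mathcal C$ is invariant. For a loose node $u$ in a complete bag, $Le_u$ is supported on that bag, and all unit vectors of that bag lie in $\mathcal C_j$.

We show by induction that $\mathcal C_j$ does contain $e_{v_1},\dots,e_{v_j}$. For $j=k$, these nodes are leaders. For $j>k$, the induction hypothesis and the observation give $Le_{p_j}\in\mathcal C_{j-1}$.

The node $p_j$ is finished at time $j$ and is chosen only once. Hence every node other than $v_j$ in the support of $Le_{p_j}$ is a spine node of index less than $j$, or a loose node of a bag complete at time $j$. The entry at $v_j$ is nonzero, so $e_{v_j}\in\mathcal C_j$.

Finally, $\mathcal C_s=\mathbb R^n$. There are $n-s$ loose nodes, so $\dim\mathcal C\ge s$. ∎

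Applying this to an optimal chain proves Theorem 2.1(b).

The proof uses only the zero pattern of $L$ and the nonzero entries on the edges $p_jv_j$. Consequently, any of the other added edges may be omitted. Part (b) also holds for arbitrary nonzero couplings and arbitrary diagonal entries. Part (a) passes to that larger class of matrices automatically.

## IV. An Upper Bound on SSC That Survives Edge Augmentation

We sweep through the network, starting at the leaders. Each step finds either one node on a small separator or a group of at most $2m$ nodes. We then choose weights so that each group produces a hidden mode.

Growing a set through small separators is familiar from the excluded forest theorem [15]. The use of degenerating parameters to build spectra that survive perturbation is in the spirit of [16].

### A. Sweep Algorithm

For $S\subseteq Z\subsetneq\mathcal V$, the *frontier* $F(Z)$ is the set of nodes outside $Z$ with a neighbor in $Z$. A set $T\subseteq F(Z)$ is *linked* if there are $|T|$ disjoint paths from $S$ to $T$, each having all its nodes except the last in $Z$.

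The linked sets are the independent sets of a matroid, called a gammoid [17]. Its rank $r(Z)\le m$ equals the maximum number of disjoint paths from $S$ to $\mathcal V\setminus Z$, because such paths can be stopped when they first leave $Z$. A *basis* is a linked set of size $r(Z)$. Connectivity gives $r(Z)\ge1$.

> **Algorithm 1: Sweep Algorithm**
>
> Set $Z_0=S$. For $j=1,2,\dots$, while $Z_{j-1}\ne\mathcal V$:
>
> 1. *Bottleneck step.* If some $v\in F(Z_{j-1})$ belongs to every basis, set $U_j=\{v\}$.
> 2. *Resonance step.* Otherwise, choose a basis $J$. For each $b\in J$, choose $b'\in F(Z_{j-1})\setminus J$ such that $J-b+b'$ is a basis. Set $U_j=J\cup\{b':b\in J\}$.
> 3. Set $Z_j=Z_{j-1}\cup U_j$.

The node $b'$ exists because some basis avoids $b$, and $J-b$ can be extended from that basis. The nodes $b'$ need not be distinct. All tests are maximum flow computations, so the algorithm runs in polynomial time.

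Let $q$ be the number of steps, and write $r_j=r(Z_{j-1})$. A resonance step has $|U_j|\le2r_j\le2m$.

**Proposition 4.1.** There is a chain of $(\mathcal G,S)$ in which every loose node was added in a resonance step.

*Proof:* For $A\subseteq\mathcal V$, let $\bar A$ consist of $S$, $A$, and all neighbors of $A$. The function $f(A)=|\bar A|-|A|$ is submodular, since $|\bar A|$ is a coverage function.

If $A\subseteq Z_{j-1}$, then $\bar A\setminus A$ separates $S$ from $\mathcal V\setminus Z_{j-1}$. Conversely, given such a separator $X$, let $A$ be the set of nodes reachable from $S\setminus X$ in $\mathcal G-X$. Then $A\subseteq Z_{j-1}$ and $\bar A\setminus A\subseteq X$. By Menger's theorem,

$$r_j=\min\{f(A):A\subseteq Z_{j-1}\}, \tag{1}$$

and every minimum separator equals $\bar A\setminus A$ for some minimizer $A$.

Let $A_j$ be a largest minimizer in (1). If $A$ is a minimizer for a step $i\le j$, then $f(A)\le f(A\cap A_j)$. Submodularity gives

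$$f(A\cup A_j)\le f(A_j)+f(A)-f(A\cap A_j)\le f(A_j),$$

so $A\subseteq A_j$. In particular, $A_1\subseteq\dots\subseteq A_q$.

Put $A_0=\emptyset$ and $A_{q+1}=\mathcal V$, and define $B_j=\bar A_j\setminus A_{j-1}$ for $1\le j\le q+1$. We check the three chain conditions.

1. A node lies in $B_j$ from the first $j\ge1$ at which it is in $\bar A_j$ through the first $j$ at which it is in $A_j$.
2. Both ends of an edge lie in $B_j$ when $A_j$ is the first set containing one of them.
3. We have $S\subseteq B_1$, and $B_j\cap B_{j+1}=\bar A_j\setminus A_j$ has size $r_j\le m$.

Suppose that $v$ is added in a bottleneck step $j$. Then $\mathcal G-v$ has at most $r_j-1$ disjoint paths from $S$ to $\mathcal V\setminus(Z_{j-1}\cup\{v\})$. Adding $v$ to a minimum separator for these paths gives a minimum separator for step $j$. Hence $v\in\bar A$ for a minimizer $A\subseteq A_j$. Since $v\notin Z_{j-1}\supseteq A_j$, it lies in the joint $\bar A_j\setminus A_j$. ∎

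### B. Choice of Edge Weights

An edge between two leaders does not affect hidden modes, and we give it weight $1$. Every other edge *belongs to step $j$*, where $j$ is the first index such that $Z_j$ contains both ends.

For each $u\in U_j$, choose one *parent edge* from $u$ to $Z_{j-1}$. The parent edges form a forest. The remaining edges of step $j$ are *back edges*, which join $U_j$ to $Z_{j-1}$, and *inner edges*, which lie within $U_j$. For an edge $e$ of step $j$, set

$$w_e=\begin{cases}a_u\lambda_j,&\text{if $e$ is the parent edge of }u,\\ \xi_e\lambda_j,&\text{otherwise.}\end{cases} \tag{2}$$

The *tuning vector* $a$ ranges over the compact box $Q=[1/2,2]^{\mathcal V\setminus S}$.

The positive numbers $\lambda_j$ and $\xi_e$ are the *scales*. List them step by step. Within step $j$, list first the $\xi_e$ of the back edges, then $\lambda_j$, and then the $\xi_e$ of the inner edges. Call the full list $t_1,t_2,\dots$.

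A statement holds *for separated scales* if there are positive thresholds $\tau_i(t_1,\dots,t_{i-1})$ such that it holds whenever $0<t_i<\tau_i$ for all $i$. The thresholds must not depend on $a$. Finitely many such statements can be imposed together. We always require $1/(4n)>t_1>t_2>\cdots$.

We use two elementary facts.

*Dominance.* Among finitely many distinct monomials in the scales, one exceeds all the others by any prescribed constant factor, for separated scales. To see this, take the monomial whose exponent vector is lexicographically least when read from the last scale backward. The ratio of any other monomial to it is a positive power of some $t_i$ times a function of earlier scales.

*Path expansion.* Let $M$ be a matrix indexed by nodes whose off-diagonal entries vanish on non-edges. Let $P,Y,T$ be disjoint node sets with $|P|=|T|$, and let $M[Y]$ be invertible. Then

$$\det M[Y]\cdot\det\!\big(M[P,T]-M[P,Y]M[Y]^{-1}M[Y,T]\big)=\sum_{\mathcal P}\pm M(\mathcal P)\det M[Y\setminus\mathcal P]. \tag{3}$$

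The sum runs over families $\mathcal P$ of $|P|$ disjoint paths from $P$ to $T$ with interior nodes in $Y$. The factor $M(\mathcal P)$ is the product of the entries along these paths, and $Y\setminus\mathcal P$ is the set of unused nodes of $Y$. An empty determinant equals $1$.

Indeed, the left side of (3) is $\det M[P\cup Y,T\cup Y]$. Each bijection in the expansion of this determinant splits into a path family and a permutation of the unused nodes.

### C. Construction of Hidden Modes

Fix a resonance step $j$, and write

$$Z=Z_{j-1},\qquad Y=Z\setminus S,\qquad U=U_j,\qquad r=r_j.$$

Let $L^Z$ be the weighted Laplacian of the subgraph induced by $Z$. Let $\Omega$ be the $Z\times U$ matrix with entries $w_{zu}/\lambda_j$ on edges and zero elsewhere. Define

$$K_0=-\Omega[S,U]+L^Z[S,Y]\,L^Z[Y]^{-1}\,\Omega[Y,U].$$

The inverse exists by (4) below. The matrix $K_0$ depends only on $a$ and on the scales listed before $\lambda_j$.

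For generic weights, minors of such matrices are known to detect disjoint paths [18], [19]. Our weights will be tuned to satisfy equations, so we need this property on the whole box $Q$.

**Lemma 4.2.** For separated scales, the following holds for all $P\subseteq S$ and $T\subseteq U$ of equal size. If there are $|P|$ disjoint paths from $P$ to $T$ with interior nodes in $Y$, then $\det K_0[P,T]\ne0$ for every $a\in Q$. Otherwise, this minor is zero for every $a\in Q$.

*Proof:* Write $\lambda(v)=\lambda_i$ for $v\in U_i$. We first show that every $Y'\subseteq Y$ satisfies

$$2^{-n}\prod_{v\in Y'}\lambda(v)\ \le\ \det L^Z[Y']\ \le\ (2n)^n\prod_{v\in Y'}\lambda(v). \tag{4}$$

Every edge at $v$ has weight at most $2\lambda(v)$. The determinant of a positive semidefinite matrix is at most the product of its diagonal entries, which gives the upper bound.

For the lower bound, let $g_v$ be the restriction to $Y'$ of $e_v-e_z$, where $vz$ is the parent edge of $v$. Then

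$$L^Z[Y']\ \succeq\ \sum_{v\in Y'}a_v\lambda(v)\,g_vg_v^{\mathsf T}.$$

When the nodes are ordered by step, the matrix with columns $g_v$ is triangular with unit diagonal. The right side therefore has determinant $\prod_{v\in Y'}a_v\lambda(v)$, which proves (4).

Now apply (3) to the matrix

$$\begin{bmatrix}L^Z&-\Omega\\-\Omega^{\mathsf T}&0\end{bmatrix}.$$

The left side becomes $\det L^Z[Y]\cdot\det K_0[P,T]$. If no path family exists, it is zero.

Otherwise, (2) and (4) show that the absolute value of the term of $\mathcal P$ is within constant factors of a monomial in the scales. These constants depend only on $n$. The variable $\xi_e$ occurs in this monomial exactly when $\mathcal P$ uses the non-parent edge $e$.

Different families give different monomials. To see this, suppose that two families use the same non-parent edges. In each family, the nodes of odd degree are exactly those of $P\cup T$. The symmetric difference of their edge sets thus has only even degrees and lies in the parent forest. It is therefore empty, and the families coincide.

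By dominance, one term exceeds the sum of the absolute values of all the others, uniformly on $Q$. ∎

**Lemma 4.3.** For separated scales, $K_0$ has rank $r$ on $Q$. Moreover, there is a continuous map $y^0:Q\to\mathbb R^U$ such that $K_0y^0=0$ and no coordinate of $y^0$ vanishes anywhere on $Q$.

*Proof:* Any path from $S$ can be shortened to start at its last leader. Hence, by Lemma 4.2, a set of columns of $K_0$ is independent exactly when it is linked. In particular, $K_0$ has rank $r$. For the basis $J$ chosen in Algorithm 1, there is a fixed $P\subseteq S$ such that $K_0[P,J]$ is invertible on $Q$.

For $u\in U\setminus J$, let $y^u$ be the kernel vector supported on $J+u$ with $y^u_u=1$. By Cramer's rule,

$$y^u_b=\pm\frac{\det K_0[P,J-b+u]}{\det K_0[P,J]},\qquad b\in J.$$

Each coordinate of $y^u$ is continuous and, by Lemma 4.2, is either identically zero or nowhere zero on $Q$. Also $y^{b'}_b\ne0$, because the columns $J-b+b'$ are independent. Thus, for every coordinate, some $y^u$ is nowhere zero in that coordinate.

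Enumerate $U\setminus J$ as $u_1,u_2,\dots$, and set $y^0=\sum_i\theta^iy^{u_i}$. Since $Q$ is compact, for small $\theta>0$ the first nonzero term dominates in each coordinate. ∎

**Theorem 4.4.** If Algorithm 1 makes $\rho$ resonance steps, then some positive weights on $\mathcal G$ give $\rho$ hidden modes with distinct eigenvalues. In particular, $\operatorname{def}(\mathcal G,S)\ge\rho$.

*Proof:* For each resonance step $j$, we construct a hidden mode with eigenvalue $\lambda_j$.

*Step 1: Reduction to $U$.* Keep the notation above, and put $M=L_w-\lambda_jI$ and $W=\mathcal V\setminus(S\cup U)$. Whenever $M[W]$ is invertible, define

$$\Phi=\lambda_j^{-1}\big(M[U]-M[U,W]M[W]^{-1}M[W,U]\big),$$

$$K=\lambda_j^{-1}\big(M[S,U]-M[S,W]M[W]^{-1}M[W,U]\big).$$

Suppose that $y\ne0$ satisfies

$$Ky=0,\qquad \Phi y=0. \tag{5}$$

Define $x$ by $x_S=0$, $x_U=y$ and $x_W=-M[W]^{-1}M[W,U]y$. Then $Mx=0$, so $x$ is the required hidden mode.

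*Step 2: Approximation.* Fix the scales listed before $\lambda_j$. Let $\sigma_u<1/4$ be the sum of $\xi_e$ over the back edges of step $j$ at $u$, and put

$$\Phi_0=\operatorname{diag}(a_u+\sigma_u-1)_{u\in U}.$$

Temporarily set all scales listed after $\lambda_j$ to zero. This removes the inner edges of step $j$ and all edges of later steps. The nodes outside $Z_j$ become isolated and contribute a diagonal block $-\lambda_jI$ to $M[W]$. The other relevant blocks are

$$M[Y]=L^Z[Y]+O(\lambda_j),\quad M[S,Y]=L^Z[S,Y],\quad M[Z,U]=-\lambda_j\Omega,\quad M[U]=\lambda_j\Phi_0.$$

For small $\lambda_j$, the matrix $M[W]$ is therefore invertible, and

$$\Phi=\Phi_0+O(\lambda_j),\qquad K=K_0+O(\lambda_j).$$

The implied constants depend on the earlier scales and are uniform on $Q$.

Now fix $\lambda_j$ and restore the later scales. Every restored weight is at most twice the scale that follows $\lambda_j$ in the list. Let $\varepsilon>0$ be any tolerance depending only on the scales before $\lambda_j$. By continuity and compactness, for separated scales $M[W]$ is invertible and

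$$\|\Phi-\Phi_0\|\le\varepsilon,\qquad\|K-K_0\|\le\varepsilon\qquad\text{for all }a\in Q. \tag{6}$$

*Step 3: The equation $Ky=0$.* There are at most $r$ disjoint paths in $\mathcal G$ from $S$ to $U\subseteq\mathcal V\setminus Z$. Applying (3) with $W$ in place of $Y$ shows that $\operatorname{rank}K\le r$.

Take $P$ and $J$ from the proof of Lemma 4.3. For small $\varepsilon$, the matrix $K[P,J]$ is invertible on $Q$, so $\ker K=\ker K[P,U]$. Let $y(a)$ be the unique vector in this kernel that agrees with $y^0(a)$ on $U\setminus J$.

The map $y$ is continuous and tends uniformly to $y^0$ as $\varepsilon\to0$. Hence, for small $\varepsilon$, all its coordinates are bounded away from zero by a quantity depending only on the scales before $\lambda_j$.

*Step 4: Simultaneous tuning.* For $u\in U$, define

$$\Psi_u(a)=a_u-\frac{(\Phi y)_u}{y_u}=1-\sigma_u-\frac{((\Phi-\Phi_0)y)_u}{y_u}.$$

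Choose $\varepsilon$ so small that the last fraction has absolute value at most $1/4$. Then $\Psi_u$ is continuous and takes values in $[1/2,2]$.

Fix scales that meet these requirements for all resonance steps, and set $\Psi_u=1$ for nodes added in bottleneck steps. This defines a continuous map $\Psi:Q\to Q$. By Brouwer's theorem, it has a fixed point. At that point, (5) holds for every resonance step. The eigenvalues $\lambda_j$ are distinct, so the resulting hidden modes are linearly independent. ∎

*Proof of Theorem 2.1(a):* Run Algorithm 1 on an augmentation $\mathcal H$, and let $\rho$ be the number of resonance steps. Every chain of $\mathcal H$ is a chain of $\mathcal G$. Proposition 4.1 and Theorem 4.4 give

$$\beta(\mathcal G,S)\le\beta(\mathcal H,S)\le2m\rho\le2m\operatorname{def}(\mathcal H,S).$$

This proves the claim. ∎

## V. Edge Augmentation with Designed Weights

So far, the added edges have been as uncertain as the original ones. Suppose instead that the designer fixes nonnegative weights $c$ on the missing edges, while the weights on $\mathcal E$ remain unknown. The resulting deficiency is

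$$\operatorname{def}_c(\mathcal G,S)=n-\min_{w:\mathcal E\to(0,\infty)}\operatorname{rank}\Gamma(L_w+L_c,\mathcal B).$$

Let $h(\mathcal G,S)$ be the largest size of a set $T\subseteq\mathcal V\setminus S$ that is not joined to $S$ by $m$ disjoint paths. It is small when the leaders are well linked to the rest of the network.

**Theorem 5.1.** Let $\mathcal G$ be connected and $|S|=m$.

(a) For all positive $c$ outside a set of Lebesgue measure zero,

$$\operatorname{def}_c(\mathcal G,S)\le\frac{|\mathcal E|}{m}.$$

(b) For every nonnegative $c$,

$$\operatorname{def}_c(\mathcal G,S)\ge\frac{\beta(\mathcal G,S)-h(\mathcal G,S)}{2m}.$$

*Proof:* (a) We count dimensions in the manner of von Neumann and Wigner [20], using standard properties of semialgebraic dimension [21]. Symmetric matrices with zero row sums form a space of dimension $D=\binom n2$. Its coordinates are the weights of all node pairs, and its elements are the symmetric operators on $\mathbf 1^\perp$.

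Let $\Sigma_d$ consist of those matrices that have a $d$-dimensional invariant subspace inside $\{x\perp\mathbf 1:x_S=0\}$. The latter space has dimension $n-m-1$, so $\Sigma_d$ is empty if $d>n-m-1$.

Otherwise, the possible subspaces form a Grassmannian of dimension $d(n-m-1-d)$. Leaving a given one invariant imposes $d(n-1-d)$ independent linear conditions. Thus $\Sigma_d$ is semialgebraic and

$$\dim\Sigma_d\le d(n-m-1-d)+D-d(n-1-d)=D-md.$$

Take $d=\lfloor|\mathcal E|/m\rfloor+1$. The projection of $\Sigma_d$ onto the $D-|\mathcal E|$ coordinates of the missing edges has dimension less than $D-|\mathcal E|$, so it has measure zero.

If $c$ lies outside this projection, then $L_w+L_c\notin\Sigma_d$ for every $w$. In a connected network, hidden modes have nonzero eigenvalues and are orthogonal to $\mathbf 1$. Hence there cannot be $d$ independent hidden modes.

(b) Run Algorithm 1 on $\mathcal G$. By Proposition 4.1, resonance steps add at least $\beta(\mathcal G,S)$ nodes. At the first step with $r_j<m$, if there is one, at most $h(\mathcal G,S)$ nodes remain. So at least $(\beta-h)/(2m)$ resonance steps have $r_j=m$.

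Repeat the proof of Theorem 4.4 for $L_w+\eta L_c$, with $\eta$ appended as the last scale. Tune only the resonance steps with $r_j=m$, and set $\Psi_u=1$ elsewhere. The estimates (6) persist for small $\eta$. The bound $\operatorname{rank}K\le r_j$ now holds simply because $K$ has $m$ rows.

We obtain one hidden mode for each tuned step. Dividing the matrix by $\eta$ gives $L_{w/\eta}+L_c$, which has the same hidden modes. ∎

In part (a), the augmented graph is complete, and the added weights can be taken arbitrarily close to $1$. For example, any tree can be completed so that its leaders control at least $n-(n-1)/m$ dimensions for all positive weights on the tree.

## VI. Evaluation on Network Families

We first turn connectivity properties into lower bounds on $\beta$.

**Lemma 6.1.** Consider a chain of $(\mathcal G,S)$ with $s$ spine nodes.

(a) If $\mathcal G$ is $(m+1)$-connected, then $s\le2m$.

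(b) For some joint $X_i$, the remaining nodes split into two sets with no edges between them, each of size at least $s/2-m$.

*Proof:* Let $\Lambda_i$ be the set of nodes whose last bag has index at most $i$, and put $R_i=\mathcal V\setminus(\Lambda_i\cup X_i)$. There are no edges between $\Lambda_i$ and $R_i$. Also $\Lambda_0=\emptyset$ and $\Lambda_q=\mathcal V$.

For (a), take the first $i$ with $\Lambda_i\ne\emptyset$. Connectivity forces $R_i=\emptyset$, so all later joints lie in $X_i$. Since $\Lambda_{i-1}=\emptyset$, all earlier joints lie in $X_{i-1}$. The spine is therefore $X_{i-1}\cup X_i$.

For (b), let $s_i$ be the number of spine nodes in $\Lambda_i$. A spine node whose last bag is $B_{i+1}$ lies in $X_i$, so $s_{i+1}-s_i\le m$. Take the last $i$ with $s_i\le s/2$. Then $|\Lambda_i|\ge s_i>s/2-m$ and $|R_i|\ge s-s_i-m\ge s/2-m$. ∎

### A. Node Connectivity and Tightness

Theorem 2.1(a) and Lemma 6.1(a) give the following.

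**Corollary 6.2.** Every $(m+1)$-connected network with $m$ leaders has deficiency at least $n/(2m)-1$.

The connectivity threshold is exact. Let $\mathcal G_{n,k}$ have nodes $1,\dots,n$, with two nodes adjacent when they differ by at most $k$. It is $k$-connected for $n>k$.

Take $S=\{1,\dots,m\}$ with $m\le k$. The distance from leader $i$ to a node $v\ge i$ is $\lceil(v-i)/k\rceil$. If $v\equiv i\pmod k$, then every node after $v$ is strictly farther from leader $i$. The distance bound therefore counts all nodes congruent to a leader modulo $k$. For $k=m$, this gives an $m$-connected network of deficiency zero.

Now take $k=m+1$ and $n=m+d(m+1)$ with $d\ge1$. The distance bound gives deficiency at most $d$, while Lemma 6.1(a) gives

$$\beta\ge n-2m=(m+1)d-m.$$

Letting $d$ grow shows that, for every $m$, the factor $2m$ in Theorem 2.1(a) cannot be replaced by a number less than $m+1$.

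### B. Expanders

**Corollary 6.3.** Let $\mathcal G$ have maximum degree $\Delta$ and algebraic connectivity $\mu>0$ under unit weights. Every augmentation $\mathcal H$ and every set $S$ of $m$ leaders satisfy

$$\operatorname{def}(\mathcal H,S)\ge\frac{n}{2m}-1-\frac{\Delta}{\mu}.$$

*Proof:* Take an optimal chain of $(\mathcal G,S)$, with $s$ spine nodes. If $s\le 2m$, the claim follows from Theorem 2.1(a). Otherwise, let $\Lambda$ and $R$ be the two sets in Lemma 6.1(b).

Consider the vector equal to $1/|\Lambda|$ on $\Lambda$, to $-1/|R|$ on $R$, and to zero on the joint. It is orthogonal to $\mathbf 1$, and it varies only along the at most $m\Delta$ edges meeting the joint. Its Rayleigh quotient gives

$$\mu\le\frac{m\Delta}{\min\{|\Lambda|,|R|\}}\le\frac{m\Delta}{s/2-m}.$$

Hence $\beta=n-s\ge n-2m-2m\Delta/\mu$, and Theorem 2.1(a) applies. ∎

### C. Grids

**Corollary 6.4.** Let $\mathcal G$ be the $N\times N$ grid, with $n=N^2$ nodes and $m<N$ leaders. Every augmentation has deficiency at least $n/(2m)-m-1$. If the leaders lie in distinct rows, then also

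$$\frac{n}{2m}-2m\ \le\ \min_{c\ge0}\operatorname{def}_c(\mathcal G,S)\ \le\ \frac{2n}{m}.$$

*Proof:* For a set $X$ of fewer than $N$ nodes, the union of all rows and columns avoiding $X$ is connected and misses at most $|X|^2$ nodes. Lemma 6.1(b) thus gives $s/2-m\le m^2$. Hence $\beta\ge n-2m^2-2m$, which proves the first claim.

If the leaders lie in distinct rows and $|X|<m$, this union contains a leader. By Menger's theorem, $h\le(m-1)^2$, so $\beta-h\ge n-4m^2$. Both remaining inequalities follow from Theorem 5.1, since $|\mathcal E|<2n$. ∎

### D. Almost Complete SSC

**Corollary 6.5.** For a sequence of connected networks with $n\to\infty$, the following are equivalent.

1. There are augmentations and leader sets of bounded size whose dimension of SSC is $n-o(n)$.
2. There are path decompositions in which consecutive bags share a bounded number of nodes, and all but $o(n)$ nodes lie in at least two bags.

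The equivalence also holds with $O(1)$ in place of $o(n)$.

*Proof:* The first statement implies the second by Theorem 2.1(a), since every spine node outside $S$ lies in two bags.

Conversely, suppose that consecutive bags share at most $m$ nodes. Let $S$ be the first $m$ nodes in order of first appearance, and add each of them to all bags preceding its first bag. Every bag that changes becomes a subset of $S$, so consecutive bags still share at most $m$ nodes. This is a chain in which every node that lay in two bags belongs to the spine. Theorem 2.1(b) gives the first statement. ∎

## VII. Conclusion

We showed that a chain structure is necessary for almost complete SSC with few leaders. A connected undirected network with $m$ leaders and deficiency $d$ lies in a filled chain with at most $2md$ loose nodes. Conversely, a chain with $\beta$ loose nodes can be augmented to deficiency at most $\beta$ with at most $2m-1$ leaders. When the added weights can be set exactly, all missing edges can be added at a loss of at most $|\mathcal E|/m$ dimensions.

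Several questions remain. The two parts of Theorem 2.1 use different numbers of leaders when $m>1$, and the best factor in part (a) lies between $m+1$ and $2m$. That part never certifies a deficiency above $n/(2m)$, so it does not determine the dimension of SSC when the dimension is small. We have not given an efficient method for finding an optimal chain. Finally, our worst-case weights have widely separated magnitudes, and the case of weights confined to a fixed interval is open.
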